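# Complementary Sets of Extended Clauses

Claude

*Autonomous unpublished manuscript*

#### Abstract

Two sets of linear 0-1 inequalities are complementary if every assignment satisfies exactly one of them. We study complementary sets of extended clauses, that is, of cardinality constraints. If the two sets have $m$ members over $n$ variables, then testing $O(\log^2(mn)\log n)$ adaptively chosen extended clauses decides which set an assignment satisfies. For inequalities with integer coefficients of absolute value at most $W$, the bound grows by a factor $W^7$. This extends a theorem of Ehrenfeucht and Haussler on classical clauses. Branching on variables, which suffices in their setting, can require $2^{\Omega(\sqrt n)}$ leaves for $O(n)$ extended clauses, even if each leaf may test an arbitrary linear inequality.

The proof rests on a structure theorem. Suppose that each of two complementary sets of extended clauses has a member whose degree exceeds a suitable multiple of $\log(mn)$. Then one of the sets agrees with a single convex combination of its members outside a band of width $O(\log(mn))$. As an application, the solutions of a set of extended clauses can be counted in quasi-polynomial time whenever a complementary set is supplied.

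#### Keywords

extended clauses, pseudo-Boolean constraints, negation, linear decision trees, model counting.

#### Contents

1. Introduction
2. Preliminaries
3. Sets of Small Degree
4. Sets of Large Degree
5. Deciding a Constraint on a Cell
6. Constructing the Tree
7. Lower Bounds
8. Applications
9. Conclusion

## 1 Introduction

An extended clause
$$L_1+\cdots+L_k\ge d$$
requires at least $d$ of its literals to be true. Hooker [Hoo92] gave a complete deductive system for these formulas. Barth [Bar94] based a 0-1 constraint solver on them and showed how to transform any linear 0-1 inequality into an equivalent set of them. He argues that extended clauses are far more compact than classical clauses, while domination between them stays easy to decide.

Such a solver must also decide entailment, and so it meets the negations of its constraints. The negation of one extended clause is an extended clause, but negating a set of two may take exponentially many (Example 2.3). We therefore ask: *what does a constraint look like if both it and its negation are short sets of extended clauses?*

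For classical clauses the answer is known. Ehrenfeucht and Haussler [EH89] showed that if a constraint on $n$ variables and its negation have $m$ clauses in total, then there is a decision tree with $n^{O(\log^2 m)}$ leaves. If a node may test a whole classical clause, depth $O(\log^2 m\log n)$ suffices; see [DM22, CDM+23] for this model. Jukna et al. [JRSW99] proved that the number of leaves cannot be made polynomial. These results say little about extended clauses, whose classical representation can be exponentially long.

The theorem of Aho, Ullman and Yannakakis [AUY83] does apply to extended clauses. For every split of the variables between two players it gives a protocol of $O(\log^2(mn))$ bits. The protocol depends on the split, however, and its messages need not be linear tests. We know of no earlier polylogarithmic bound for decision trees in this setting.

Let a constraint and its negation be given by $m$ extended clauses in total. We prove the following.

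- The constraint has a decision tree of depth $O(\log^2(mn)\log n)$ whose nodes test extended clauses. For $m\ge n$ this is the classical bound quoted above. If the constraint and its negation are given by inequalities with coefficients at most $W$, the bound grows by a factor $W^7$ (Theorem 6.1).
- If one of the two sets has only degrees $O(\log(mn))$, there is an ordinary decision tree of quasi-polynomial size. Otherwise a single linear inequality decides the constraint outside a band of width $O(\log(mn))$ (Theorem 4.5).
- Branching on variables until only one inequality remains can take exponential size. The order of the band width and the exponent 2 in the depth cannot be improved.

The classical proof finds a short clause and deduces that some literal is frequent in the opposite set. Extended clauses of large degree need a different idea. We consider the sums of two clauses taken from opposite sets. The pointwise minimum of these sums is concave on the solid cube, and it is small wherever the constraint holds with probability one half. These two facts yield the approximating inequality. Inside the band we use fractional hitting sets, a tool that Knop et al. [KLMY21] applied to trees of conjunctions. Our hitting sets may be large, but they contain few true literals.

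Sect. 2 fixes the notation. Sect. 3 adapts the classical argument to small degrees, and Sect. 4 treats large degrees. In Sect. 5 we decide the constraint when a few counts are known, and in Sect. 6 we assemble the tree. Lower bounds follow in Sect. 7, the application to counting in Sect. 8, and the conclusion in Sect. 9.

## 2 Preliminaries

Let $X_1,\dots,X_n$ be Boolean variables, $n\ge2$. An *assignment* is a point of $\{0,1\}^n$. A *literal* $\ell$ is $X_i$ or $\overline{X_i}=1-X_i$, regarded as a function on $[0,1]^n$. A set of literals also stands for its sum.

A *term* is a possibly empty sum $U=\sum c_\ell\,\ell$ with positive integer coefficients in which no variable occurs twice. Every affine function with integer coefficients is the sum of a term and a constant, and this constant is its minimum on $[0,1]^n$.

An *inequality* $I$ has the form $U\ge d$ with a term $U$ and an integer $d=\deg(I)\ge1$, its *degree*. Tautologies are always deleted. The *slack* of $I$ is $s_I=U-d$. If all coefficients are 1, then $I$ is an *extended clause*. If also $d=1$, it is a *classical clause*. We write $\mathrm{Ext}(S)$ for the set of assignments satisfying all members of $S$.

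**Definition 2.1** Two sets of inequalities $S_0,S_1$ are *complementary* if every assignment lies in exactly one of $\mathrm{Ext}(S_0)$ and $\mathrm{Ext}(S_1)$. A member of $S_0$ and a member of $S_1$ are then called *opposite*.

Thus every assignment violates some inequality, and no assignment violates two opposite ones. If one set is empty, there is nothing to decide.

**Assumption 2.2** Throughout, $S_0$ and $S_1$ are nonempty complementary sets with $m$ members in total, and all coefficients are at most $W$. We put
$$\lambda=\lceil\log_2(m^2(n+1))\rceil .$$
Note that $\lambda\ge4$ and $e^{-\lambda}\le 1/(m^2(n+1))$.

**Example 2.3** Let $S_0=\{X_0\ge1,\ X_1+\cdots+X_{2k}\ge k\}$. An opposite extended clause can be violated only when $X_0=1$, so its degree is 1. Its violating assignments therefore form a subcube of $\mathrm{Ext}(S_0)$. Such a subcube has at most one point with $X_1+\cdots+X_{2k}=k$. Hence a complementary set of extended clauses has at least $\binom{2k}{k}$ members.

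A *query* asks whether an unknown assignment $\alpha$ satisfies an extended clause of our choice. A decision tree over extended clauses is a strategy that finds out by queries which of $S_0,S_1$ is satisfied by $\alpha$. Its depth is the largest number of queries it uses.

**Lemma 2.4**

**[a]** For a set $H$ of literals, $O(\log n)$ queries find a true literal of $H$ or show that there is none. If $r$ literals of $H$ are true, then $O((r+1)\log n)$ queries find them all.

**[b]** Let $f$ be affine with integer coefficients of absolute value at most $B$, where $B\ge1$. Then $O(\log(2B)\log n)$ queries determine $f(\alpha)$.

PROOF: For [a], treat positive and negative literals separately and bisect with classical clauses. For [b], write $f$ as a constant plus a term and split the coefficients into binary digits. Each digit position gives a set of literals. We count its true members by bisection on the degree. ∎

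For $p\in[0,1]^n$, let $\Pr_p$ refer to a random assignment with independent coordinates and mean $p$. We need two standard exponential moment bounds.

**Lemma 2.5** Let $U$ be a term with coefficients at most $c$. Let $\nu\ge0$ and $0<\varepsilon\le1$.

**[a]** If $\Pr_p[U\le t]\ge e^{-\nu}$, then $U(p)\le2(t+c\nu)$.

**[b]** If $\Pr_p[U\ge t]\ge e^{-\nu}$, then $U(p)\ge(1-\varepsilon)t-c\nu/\varepsilon$.

PROOF: [a] Since $1-e^{-u}\ge u/2$ on $[0,1]$, the mean of $e^{-U/c}$ is at most $e^{-U(p)/(2c)}$. Markov's inequality gives $-\nu\le t/c-U(p)/(2c)$.

[b] We may assume $t\ge0$. Since $e^u-1\le(1+\varepsilon)u$ on $[0,\varepsilon]$, the mean of $e^{\varepsilon U/c}$ is at most $e^{(1+\varepsilon)\varepsilon U(p)/c}$. Markov's inequality gives $(1+\varepsilon)U(p)\ge t-c\nu/\varepsilon$, and the claim follows. ∎

We also use two known facts.

- *Linear programming duality.* If the minimum of finitely many affine functions is at most $h$ on a nonempty polytope, then some convex combination of them is at most $h$ on that polytope.
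- *Darroch's theorem* [Dar64]. If a sum of independent 0-1 random variables has an integer mean, then this mean is a most likely value. With at most $n$ summands, it therefore has probability at least $1/(n+1)$.

## 3 Sets of Small Degree

We first assume that one of the two sets has small degrees. Here the argument of [EH89] works once an inequality of degree $d$ is given the weight $2^d$.

**Proposition 3.1** Suppose that all degrees in $S_0$ are at most $\Delta$. Then there is an $r=O(W^2\lambda(\Delta+W\lambda))$ such that $S_0$ is decided

- by a tree that branches on variables and has at most $(n+1)^r$ leaves, and
- by $O(r\log n)$ queries.

PROOF: At each node we substitute the known values and delete tautologies. The sets remain complementary and no degree increases. We stop when one set is empty. Let $M_b=\sum_{I\in S_b}2^{\deg(I)}$ for the current sets.

Some inequality $J$, say $\sum c_\ell\,\ell\ge d$, is violated by at least a fraction $1/m$ of the remaining assignments. Lemma 2.5[a] at $p=(\frac12,\dots,\frac12)$ gives
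$$\sum c_\ell\le4(d-1+W\lambda)\le4dW\lambda. \tag{1}$$
Let $S_b$ be the set opposite to $J$ and let $I\in S_b$. Let $K$ consist of the literals of $J$ whose negations occur in $I$. Make $K$ true and all other literals of $I$ and $J$ false. This violates $I$ and hence satisfies $J$. The same argument applies with $I$ and $J$ exchanged, so
$$\sum_{\ell\in K}c_\ell\ge d\qquad\text{and}\qquad \deg(I)\le W|K|. \tag{2}$$
By (1), (2) and averaging, some literal occurs in members of $S_b$ of total weight at least $M_b/(4W\lambda)$. We branch on this literal. If it is true, these members lose at least half of their weight, and $M_b$ is multiplied by at most $1-1/(8W\lambda)$.

At this node all degrees in $S_b$ are at most $\Delta'=4W(\Delta+W\lambda)$. This is clear for $b=0$. For $b=1$ it follows from (1) and (2), because then $d\le\Delta$. So from the first time a set plays the role of $S_b$ until we stop, its weight lies between $2$ and $m2^{\Delta'}$. Every path therefore has at most $r=O(W\lambda(\Delta'+\lambda))$ true branches. A path is determined by their positions, which gives at most $(n+1)^r$ leaves.

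The second claim follows by the usual simulation (see [KLMY21, DM22]). From the current node, follow the false branches down to a leaf. Find the first true literal on this path by bisection with classical clauses, and continue below it. ∎

## 4 Sets of Large Degree

We now show that large degrees in both sets force the constraint to be close to a single inequality. We first combine opposite inequalities in pairs, and then evaluate the combinations at fractional points.

### 4.1 Gaps

**Lemma 4.1** For opposite inequalities $I,I'$ there are integers $1\le a,a'\le W$ such that
$$g=a\,s_I+a'\,s_{I'}+W^2$$
is nonnegative on $[0,1]^n$.

PROOF: Let $\ell_1,\dots,\ell_k$ be the literals of $I$ whose negations occur in $I'$. Let $c_i$ be the coefficient of $\ell_i$ in $I$, and $c_i'$ that of $\overline{\ell_i}$ in $I'$. Order them so that $c_1'/c_1\ge\cdots\ge c_k'/c_k$.

Let the assignment $z_j$ make $\ell_1,\dots,\ell_j$ true and $\ell_{j+1},\dots,\ell_k$ false. On the other variables let it make all literals of $I$ and $I'$ false. Then $z_0$ violates $I$, whereas $z_k$ violates $I'$ and hence satisfies $I$. Choose $j$ such that $z_{j-1}$ violates $I$ and $z_j$ satisfies it. Put $a=c_j'$ and $a'=c_j$.

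The coefficient of $\ell_i$ in $g$ is $c_j'c_i-c_jc_i'$. It is nonpositive for $i<j$ and nonnegative for $i\ge j$. So $g$ is minimal at $z_{j-1}$. There we have $s_I\ge-c_j$ and $s_{I'}\ge0$, and thus $g\ge W^2-c_jc_j'\ge0$. ∎

For each opposite pair we fix such a function $g$ and call it the *gap* of the pair. It has the form $g=g_0+V$, where $g_0\ge0$ is a constant and $V$ is a term with coefficients at most $2W^2$. For extended clauses the gap is $s_I+s_{I'}+1$, and Lemma 4.1 is a form of Barth's domination criterion [Bar94, Lemma 2.5].

**Lemma 4.2** Let $b\in\{0,1\}$ and $\Pr_p[\mathrm{Ext}(S_b)]=\frac12$. Then there are $I\in S_b$ and $I'\in S_{1-b}$, with gap $g$, such that
$$g(p)\le6W^2\lambda\qquad\text{and}\qquad s_I(p)\le\frac{\deg(I')}{4W}+11W^4\lambda .$$

PROOF: Call $z\in\mathrm{Ext}(S_b)$ a *boundary assignment* if changing one variable turns it into some $z'\in\mathrm{Ext}(S_{1-b})$.

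Two independent samples from $\Pr_p$ satisfy different sets with probability $\frac12$. Change the first sample into the second, one coordinate at a time. Each of the $n+1$ assignments on the way has distribution $\Pr_p$. If the ends satisfy different sets, one of these assignments is a boundary assignment. So the boundary has probability at least $1/(2(n+1))$.

For $z,z'$ as above, $z'$ violates some $I\in S_b$, and $z$ violates some $I'\in S_{1-b}$ that $z'$ satisfies. Hence
$$s_I(z)\le W-1\qquad\text{and}\qquad -W\le s_{I'}(z)\le-1. \tag{3}$$
There are at most $m^2/4$ opposite pairs. For one of them, (3) has probability at least $e^{-\lambda}$.

From (3) we get $g(z)\le2W^2$, that is, $V(z)\le 2W^2-g_0$. Lemma 2.5[a] yields
$$g(p)\le4W^2(1+\lambda)\le6W^2\lambda .$$
Let $d'=\deg(I')$. By (3), the left-hand side of $I'$ is at least $d'-W$ with probability at least $e^{-\lambda}$. Lemma 2.5[b] with $\varepsilon=1/(4W^2)$ yields
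$$-s_{I'}(p)\le \frac{d'}{4W^2}+5W^3\lambda .$$
Therefore
$$a\,s_I(p)\le g(p)-a's_{I'}(p)\le \frac{d'}{4W}+11W^4\lambda,$$
and the claim follows since $a\ge1$. ∎

### 4.2 The Approximating Inequality

Let $P_b=\{p\in[0,1]^n : s_I(p)\ge0\text{ for all }I\in S_b\}$ be the linear programming relaxation of $S_b$. We say that a set has *large degree* if some member has degree greater than $48W^5\lambda$.

**Lemma 4.3** Suppose that $S_{1-b}$ has large degree. Then there is a $q_b\in\mathrm{Ext}(S_b)$ such that
$$\Pr\nolimits_{(p+q_b)/2}[\mathrm{Ext}(S_b)]>\tfrac12\qquad\text{for all }p\in P_b .$$

PROOF: Take a member of $S_{1-b}$ of maximal degree $D$, and let the assignment $q_b$ make all its literals false. Its slack at $q_b$ is $-D$. By Lemma 4.1,
$$s_I(q_b)\ge\frac{D-W^2}{W}>47W^4\lambda\qquad\text{for all }I\in S_b. \tag{4}$$
In particular $q_b\in\mathrm{Ext}(S_b)$.

Suppose the claim fails for $p$. By continuity, $\mathrm{Ext}(S_b)$ has probability exactly $\frac12$ at some $p'=\theta q_b+(1-\theta)p$ with $\frac12\le\theta\le1$. Let $I$ be given by Lemma 4.2 at $p'$. Since $s_I(p)\ge0$, we obtain
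$$\frac{D-W^2}{2W}\le s_I(p')\le\frac{D}{4W}+11W^4\lambda .$$
Thus $D\le44W^5\lambda+2W^2$, a contradiction. ∎

**Proposition 4.4** Suppose that both sets have large degree. Then for some $b$ there is a convex combination $\bar g$ of gaps with $\bar g\le12W^2\lambda$ on $P_b$.

PROOF: Let $\Gamma$ be the pointwise minimum of all gaps. It is concave and nonnegative on $[0,1]^n$. By duality it suffices to show that $\Gamma\le12W^2\lambda$ on $P_0$ or on $P_1$.

Suppose instead that there are $p_0\in P_0$ and $p_1\in P_1$ at which $\Gamma>12W^2\lambda$. Put $p_b'=(p_b+q_b)/2$. By concavity and nonnegativity, $\Gamma>6W^2\lambda$ at $p_0'$ and $p_1'$, and hence on the segment between them.

By Lemma 4.3, the probability of $\mathrm{Ext}(S_0)$ is above $\frac12$ at $p_0'$ and below $\frac12$ at $p_1'$. So it equals $\frac12$ somewhere on the segment. At that point Lemma 4.2 gives $\Gamma\le6W^2\lambda$, a contradiction. ∎

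**Theorem 4.5** Let $S_0,S_1$ satisfy Assumption 2.2.

**[a]** If one of the sets does not have large degree, then $S_0$ is decided by a tree that branches on variables and has $n^{O(W^7\lambda^2)}$ leaves.

**[b]** If both have large degree, then for one of them, say $S$, there is a convex combination $s$ of the slacks of its members such that for all assignments $z$
$$s(z)\ge12W^2\lambda\ \Longrightarrow\ z\in\mathrm{Ext}(S)\ \Longrightarrow\ s(z)\ge0 .$$
There are assignments on both sides of the band $0\le s<12W^2\lambda$.

PROOF: Part [a] is Prop. 3.1. For [b], take $b$ and $\bar g$ from Prop. 4.4 and let $S=S_{1-b}$. Write $\bar g=A\,s+A's'+W^2$, where $A,A'\ge1$ and $s,s'$ are convex combinations of the slacks of $S$ and of $S_b$, respectively.

Clearly $s\ge0$ on $\mathrm{Ext}(S)$. Any other assignment $z$ lies in $P_b$. Then $s'(z)\ge0$ and $\bar g(z)\le 12W^2\lambda$, so $s(z)<12W^2\lambda$.

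By (4) we have $s(q_{1-b})>47W^4\lambda$. Likewise $s'(q_b)>47W^4\lambda$, which forces $s(q_b)<0$. ∎

**Example 4.6** For extended clauses, a band of width $\Omega(\lambda)$ can be necessary in [b]. Let $t$ be large and even. Let $Y$ be the sum of $N=300t$ variables, and let $x\in\{0,1\}^t$ consist of further variables. Put $\varphi(x)=|x_1+\cdots+x_t-t/2|$. With $\delta$ denoting Hamming distance and $u$ ranging over $\{0,1\}^t$, define
$$S_0=\{Y+\delta(x,u)+\varphi(u)\ge N/2\},\qquad S_1=\{Y-\delta(x,u)+\varphi(u)\le N/2-1\}.$$
Since $|\varphi(x)-\varphi(u)|\le\delta(x,u)$, these extended clauses express $Y+\varphi(x)\ge N/2$ and its negation. We have $2t\le\lambda\le3t$, and all degrees exceed $48\lambda$.

A convex combination of the slacks of $S_0$ is $Y+f(x)-N/2$ with $f$ affine and $f\ge\varphi$. At the center of the cube $f\ge t/2$, so $f(x)\ge t/2$ for some $x$ with $\varphi(x)=0$. Taking $Y=N/2-1$ gives a non-solution with value at least $t/2-1$.

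For $S_1$ the combination is $N/2-1-Y-f(x)$ with $f\le\varphi$. At the center $f\le0$, so $f(x)\le0$ for one of the two constant vectors $x$. Taking $Y=(N-t)/2$ again gives a non-solution with value at least $t/2-1$.

## 5 Deciding a Constraint on a Cell

In Sect. 6 we use Prop. 4.4 to confine $\alpha$ to a region in which no inequality is violated by much. Here we decide the constraint on such a region. Frequent literals alone no longer suffice, and we combine them with hitting sets.

### 5.1 Reduced Forms

**Definition 5.1** A *cell* of order $k\ge1$ is a nonempty set $Z$ of assignments obtained by fixing some variables and imposing equations
$$K_1=t_1,\ \dots,\ K_k=t_k .$$
Here the $K_i$ are possibly empty sets of literals over the free variables, and no variable occurs twice among them.

We put $\deg_Z(I)=-\min_Z s_I$ and call $I$ *live* if $\deg_Z(I)\ge1$. A *reduced form* of $I$ is a term $V$ over the free variables with $s_I=V-\deg_Z(I)$ on $Z$. We write $T(V)$ for the set of negations of the literals of $V$.

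If $\alpha\in Z$, fixing more variables as in $\alpha$ gives another cell of order $k$. If $S_b$ has no live member, then $Z\subseteq\mathrm{Ext}(S_b)$. Every reduced form vanishes somewhere on $Z$.

**Lemma 5.2** Every $I\in S_0\cup S_1$ has a reduced form with coefficients at most $2W$.

PROOF: Substitute the fixed variables in $s_I$, and express the variables of each $K_i$ by the literals of $K_i$. The coefficients lie in $[-W,W]$. Choose an integer $\theta_i\in[-W,W]$ such that the $t_i$ smallest coefficients on $K_i$ are at most $\theta_i$ and the others are at least $\theta_i$.

The function $s_I-\sum_i\theta_i(K_i-t_i)$ equals $s_I$ on $Z$. Its minimum over all values of the free variables is attained in $Z$, by making those $t_i$ literals of each $K_i$ true and the others false. So it is $-\deg_Z(I)$ plus a term with coefficients at most $2W$. ∎

### 5.2 Hitting Sets with Few True Literals

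For a vector $y$ indexed by literals, we write $y(p)=\sum_\ell y_\ell\,\ell(p)$.

**Lemma 5.3** Let $Z$ be a cell of order $k$ in which both sets have live members. Suppose $\deg_Z(I)\le\Delta$ for all $I$, and put $h=4\Delta+10Wk\lambda$. Then there are $b\in\{0,1\}$ and a vector $y$ with entries in $[0,1]$, indexed by the free literals, such that

**[a]** $y(z)\le2h$ for all $z\in Z$, and

**[b]** $\sum_{\ell\in T(V)}y_\ell\ge1$ for every reduced form $V$ of every live member of $S_b$.

PROOF: Along with $K_i=t_i$, consider the equation $\overline{K_i}=|K_i|-t_i$ for the negated literals. This gives $2k$ equations $K=t$ whose sets of literals are disjoint. A set $T$ of free literals can be made true within $Z$ if and only if it has no complementary pair and $|T\cap K|\le t$ for all these equations.

For each live $J$, take a reduced form $V_J$ from Lemma 5.2 and put $T_J=T(V_J)$. Define the vector $y^J$ by the coefficients of the literals in
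$$\sum_{\ell\in T_J}\overline{\ell}\ +\ \sum_{K=t}\ \frac{1}{t-|K\cap T_J|+1}\sum_{\ell\in K\setminus T_J}\ell .$$
The denominators are at least 1, since $T_J$ can be made true within $Z$.

Let $V$ be a reduced form of a live inequality opposite to $J$. Each of $T(V)$ and $T_J$ can be made true within $Z$. Their union cannot, since that would violate two opposite inequalities. So either $T(V)$ contains the negation of a literal of $T_J$, or for some equation it contains at least $t-|K\cap T_J|+1$ literals of $K\setminus T_J$. In both cases
$$\sum_{\ell\in T(V)}y^J_\ell\ge1. \tag{5}$$

Let $Q\subseteq[0,1]^n$ be the polytope defined by the fixings and equations of $Z$, and let $p\in Q$. For each equation,
$$\sum_{\ell\in K\setminus T_J}\ell(p)=t-|K\cap T_J|+\sum_{\ell\in K\cap T_J}\overline\ell(p).$$
Hence $y^J(p)\le2V_J(p)+2k$.

By Darroch's theorem and independence, $\Pr_p[Z]\ge(n+1)^{-k}$. Every assignment in $Z$ violates a live inequality. So for some live $J$,
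$$\Pr\nolimits_p[V_J\le\Delta]\ge \frac{1}{m(n+1)^{k}}\ge e^{-k\lambda}.$$
Lemma 2.5[a] gives $V_J(p)\le2\Delta+4Wk\lambda$, and thus $y^J(p)\le h$.

By duality, some convex combination of the $y^J$ is at most $h$ on all of $Q$. One of the two sets, say $S_{1-b}$, carries at least half of the combination. Keep only this part and rescale it to a convex combination. Then [a] holds, and [b] follows from (5). Lowering all entries above 1 to 1 preserves both properties. ∎

We next round $y$ without knowing $\alpha$. We combine rounding by binary digits [BS84] with the method of conditional probabilities [Rag88]. One query suffices to round many entries at once.

**Lemma 5.4** Let $y$ have entries in $[0,1]$ and satisfy $y(\alpha)\le2h$, where $h\ge1$. Let $T_1,\dots,T_r$ be sets of literals with $\sum_{\ell\in T_j}y_\ell\ge1$, and with weights $\omega_j\ge0$ of sum at most 1. Then $O(\log n)$ queries yield a set $H$ of literals such that

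- at most $12h$ literals of $H$ are true, and
- the $T_j$ disjoint from $H$ have total weight at most $\frac12$.

PROOF: Let $e_0=\lceil\log_2n\rceil$ and round all entries up to multiples of $2^{-e_0}$. Then $y(\alpha)\le2h+1\le3h$. Put
$$\Phi(y)=\sum_j\omega_j\prod_{\ell\in T_j}(1-y_\ell),\qquad \Psi(y)=\Phi(y)+\frac{y(\alpha)}{24h}.$$
Initially $\Psi\le e^{-1}+\frac18<\frac12$. We make $y$ integral without increasing $\Psi$. The set $H=\{\ell: y_\ell=1\}$ then has both properties.

For $\varepsilon=2^{-e_0},\dots,\frac14,\frac12$, do the following step first for the positive and then for the negative literals. Let $A$ be the literals of that sign whose entry is an odd multiple of $\varepsilon$. The function
$$\sigma\mapsto\Phi(y+\varepsilon\sigma)+\Phi(y-\varepsilon\sigma),\qquad\sigma\in[-1,1]^A,$$
is affine in each coordinate and has the value $2\Phi(y)$ at $0$. Moving one coordinate at a time, we find $\sigma\in\{-1,1\}^A$ at which it is at most $2\Phi(y)$. This needs no query. It follows that
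$$\Psi(y+\varepsilon\sigma)+\Psi(y-\varepsilon\sigma)\le2\Psi(y).$$

To see which summand is smaller, we compare the integer $\sum_{\ell\in A}\sigma_\ell\,\ell(\alpha)$ with a known number. The sum has coefficients $\pm1$ on distinct variables, so this takes one query. We replace $y$ by the better of $y\pm\varepsilon\sigma$. The entries in $A$ stay in $[0,1]$ and become multiples of $2\varepsilon$. ∎

### 5.3 The Procedure

**Proposition 5.5** Suppose $\alpha$ is known to lie in a cell $Z$ of order $k$, and $\deg_Z(I)\le\Delta$ for all $I\in S_0\cup S_1$. Then
$$O\big((\Delta+Wk\lambda)(\Delta+\lambda)\log n\big)$$
queries decide which set $\alpha$ satisfies.

PROOF: Let $h$ be as in Lemma 5.3. We shrink the cell in rounds until one set has no live member. The weight of $I$ is $2^{\deg_Z(I)}$ if $I$ is live, and 0 otherwise. Weights never increase. If a literal in a reduced form of $I$ is fixed to true, the degree drops and $I$ loses at least half of its weight.

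At the start of a round, let $M_b$ be the total weight of $S_b$, and choose a reduced form $V_I$ for each live $I$. Call a literal *frequent* if, for some $b$, it occurs in the forms of members of $S_b$ of total weight at least $M_b/(48h)$. A round is as follows.

```
round(Z)
    if some frequent literal is true then
        fix that literal                                (* short round *)
    else
        fix all frequent literals to false              (* long round *)
        if both sets still have live members then
            compute b, y by Lemma 5.3 and H by Lemma 5.4
            find the true literals of H
            fix all variables of H
        endif
    endif
end round
```

A short round takes $O(\log n)$ queries and multiplies $M_0M_1$ by at most $1-1/(96h)$.

Consider a long round that does not stop early. Let $Z'$ be the cell after the frequent literals have been fixed. Call a live inequality *intact* if its degree is the same in $Z$ and $Z'$. For intact $I$, the term $V_I$ vanishes somewhere on $Z'$, so its newly fixed literals are false. Deleting them gives a reduced form $V_I'$ for $Z'$ that contains no frequent literal.

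We apply Lemma 5.3 to $Z'$. We then apply Lemma 5.4 to the sets $T(V_I')$ of the intact $I\in S_b$, with their weights divided by $M_b$. By Lemma 2.4[a], the whole round takes $O(h\log n)$ queries.

An inequality of $S_b$ that was live keeps its weight only if it is intact and $T(V_I')$ contains no false literal of $H$. There are two ways for this to happen.

- $T(V_I')$ is disjoint from $H$. These inequalities weigh at most $M_b/2$.
- $V_I'$ contains the negation of one of the at most $12h$ true literals of $H$. Since that negation is not frequent, these inequalities weigh at most $12h\cdot M_b/(48h)=M_b/4$.

All others lose at least half of their weight. So the new weight of $S_b$ is at most $\frac78M_b$.

While the procedure runs, $4\le M_0M_1\le(m2^\Delta)^2$. Hence there are $O(h(\Delta+\lambda))$ short rounds and $O(\Delta+\lambda)$ long rounds. Each kind contributes $O(h(\Delta+\lambda)\log n)$ queries. ∎

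## 6 Constructing the Tree

We now combine the previous three sections.

**Theorem 6.1** Let $S_0,S_1$ be complementary sets of linear 0-1 inequalities over $n\ge 2$ variables, with $m$ members in total and integer coefficients of absolute value at most $W$. Then $S_0$ has a decision tree over extended clauses of depth
$$O\big(W^7\log^2(mn)\log n\big).$$
Along the path of any assignment, each query and the final answer can be computed from $S_0$, $S_1$ and the earlier answers in time polynomial in $m$, $n$ and $W$.

PROOF: If one set does not have large degree, apply Prop. 3.1 with $\Delta=48W^5\lambda$. Otherwise take $b$ and $\bar g$ from Prop. 4.4 and proceed in three steps.

**[a] Selecting a gap.** Every gap lies between $0$ and $3W^2n$. Let $N$ be the least power of two with $N\ge3W^2nm^2$. Form a list with $\lfloor N\pi\rfloor$ copies of each gap, where $\pi$ is its coefficient in $\bar g$. Fill the list up to length $N$ with arbitrary gaps. Fewer than $m^2$ entries are added, so the average of the list is at most $\bar g+1$.

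Split the list into halves, evaluate the sum of each half at $\alpha$, and keep the half with the smaller sum. Repeat until one gap $g$ remains. Then $g(\alpha)\le\bar g(\alpha)+1$. By Lemma 2.4[b], this takes $O(\log^2N\log n)=O(W^2\lambda^2\log n)$ queries.

If $g(\alpha)>12W^2\lambda+1$, then $\alpha\notin P_b$. In that case $\alpha$ satisfies $S_{1-b}$ and we stop.

**[b] Forming a cell.** Let $g=g_0+V$ belong to $I_0\in S_0$ and $I_1\in S_1$. At most $12W^2\lambda+1$ literals of $V$ are true. We find them and fix all variables of $V$. For $c=1,\dots,W$, let $K_c$ consist of the free literals that have coefficient $c$ in $I_0$, and determine $t_c=K_c(\alpha)$. This takes $O(W^2\lambda\log n)$ queries and gives a cell $Z\ni\alpha$ of order $W$.

On $Z$ both $g$ and $s_{I_0}$ are constant, and hence so is $s_{I_1}$. If one of the two slacks is negative, we stop. Otherwise both are at most $g(\alpha)-W^2\le12W^2\lambda$.

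**[c] Finishing on the cell.** Every inequality $I$ is opposite to $I_0$ or to $I_1$. The corresponding gap is nonnegative, so on $Z$
$$s_I\ge-W^2-12W^3\lambda\ge-13W^3\lambda .$$
Prop. 5.5 with $\Delta=13W^3\lambda$ and $k=W$ finishes with $O(W^6\lambda^2\log n)$ queries.

It remains to check the running time. In Prop. 3.1 any $J$ satisfying (1) will do. Gaps and reduced forms are obtained by sorting. The convex combinations in Prop. 4.4 and Lemma 5.3 solve linear programs of polynomial size, since $P_b$ and $Q$ are given explicitly. The weights have $O(Wn)$ bits, and the signs in Lemma 5.4 are found by polynomially many evaluations of $\Phi$. The list in [a] and the number of rounds are also of polynomial size. ∎

## 7 Lower Bounds

Theorem 4.5 may suggest that one could branch on a few variables and then test a single inequality. We show that this fails. We use a theorem of Blokhuis [Blo94]: in the projective plane over $\mathbb F_q$, with $q$ an odd prime, a point set that meets every line and contains no line has at least $3(q+1)/2$ points. Jukna et al. [JRSW99] used this bound for read-once branching programs.

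**Proposition 7.1** For every odd prime $q$ there are complementary sets with $q^2+q+2$ extended clauses over $n=q^2$ variables that have the following property. Every tree that decides them by branching on variables, with one arbitrary linear inequality tested at each leaf, has at least $2^{(q+1)/2}$ leaves.

PROOF: Identify an assignment with a subset $z$ of the affine plane $\mathbb F_q^2$, and put $\kappa=(3q-1)/2$. Let
$$\begin{aligned}
S_0&=\{|z|\ge\kappa\}\cup\{|z\setminus R|\ge\kappa-q+1 : R\text{ a vertical line}\},\\
S_1&=\{|z|\le\kappa\}\cup\{|z\setminus R|\le\kappa-1 : R\text{ a non-vertical line}\}.
\end{aligned}$$
If $|z|>\kappa$, only $S_0$ holds. If $|z|<\kappa$, only $S_1$ holds.

Let $|z|=\kappa$. Then $S_0$ fails exactly if $z$ contains a vertical line, and $S_1$ holds exactly if $z$ meets every non-vertical line. The first condition implies the second. Conversely, assume the second and add to $z$ the point at infinity of the vertical lines. The resulting set meets every projective line and has fewer than $3(q+1)/2$ points, so it contains a line. This line must be vertical. Hence the sets are complementary.

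Now fix at most $(q-1)/2$ variables. Two vertical lines $R,R'$ remain untouched. Choose a set $Y$ of $(q-1)/2$ points outside $R\cup R'$ that contains all points fixed to 1 and none fixed to 0. This is possible because $q(q-2)\ge q-1$.

Both $Y\cup R$ and $Y\cup R'$ violate $S_0$. Exchanging one point of $R$ and one point of $R'$ between them gives two solutions of $S_0$ with the same vector sum. No linear inequality separates the first pair from the second. So every leaf lies below at least $(q+1)/2$ branchings on distinct variables. ∎

The next bounds follow from the rank argument of Mehlhorn and Schmidt [MS82].

**Proposition 7.2**

**[a]** There are complementary sets of classical clauses for which every decision tree over extended clauses has depth $\Omega\big(\log^2(mn)/(\log\log(mn))^3\big)$, and for which $\log n=O(\log\log m)$.

**[b]** With unrestricted coefficients, depth $\Omega(n/\log n)$ can be necessary for $m=2$.

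PROOF: Split the variables into $u$ and $v$, and view the constraint as a 0-1 matrix with rows $u$ and columns $v$. In a tree of depth $D$, fix a leaf and the contribution of $u$ to each query above it. The corresponding assignments form a product set. So the matrix has rank at most $(2n+2)^D$.

[a] Let $u_i,v_i\in\{0,1\}^k$ for $1\le i\le k$, and require $u_i\ne v_i$ for all $i$. This takes $k2^k$ classical clauses, and its negation takes $(2k)^k$. The matrix is a Kronecker power of a nonsingular matrix and has rank $2^{k^2}$. Since $n=2k^2$, we get $D=\Omega(k^2/\log k)$, while $\log(mn)=\Theta(k\log k)$.

[b] Take $u\ge v$ and $v\ge u+1$ for two binary numbers of $n/2$ digits. The matrix is triangular of rank $2^{n/2}$. ∎

## 8 Applications

Exact counting is #P-hard already for classical clauses. It becomes quasi-polynomial for extended clauses when the negation is available.

**Corollary 8.1** Given sets $S_0,S_1$ as in Theorem 6.1 that are promised to be complementary, $|\mathrm{Ext}(S_0)|$ can be computed in time $2^{O(W^7\log^2(mn)\log^2n)}$.

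PROOF: Let $D$ be the depth bound of Theorem 6.1, and generate the tree from the root. The assignments reaching a node are described by at most $D$ extended clauses. We count them by dynamic programming over the variables, recording the partial left-hand sides in at most $(n+1)^D$ states. Nodes with count zero are discarded. Finally we add the counts of the leaves labeled $S_0$. ∎

For classical clauses, complementarity itself can be tested in quasi-polynomial time when $S_0$ has only positive and $S_1$ only negative literals [FK96]. For extended clauses the same test is coNP-hard.

**Example 8.2** Let $G$ be a graph on $\{1,\dots,n\}$ and let $2\le k<n$. Let $S_0$ consist of $\sum_iX_i\ge k$ and of $\sum_{i\notin e}X_i\ge k-1$ for each edge $e$. Let $S_1$ consist of $\sum_i\overline{X_i}\ge n-k$.

An assignment with more than $k$ ones satisfies only $S_0$, and one with fewer satisfies only $S_1$. An assignment with exactly $k$ ones satisfies $S_1$, and it satisfies $S_0$ exactly if its ones form an independent set. So the sets are complementary if and only if $G$ has no independent set of size $k$.

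## 9 Conclusion

If a constraint and its negation both have short representations by extended clauses, then polylogarithmically many tests of extended clauses evaluate it. With small degrees on one side, the reason is the classical one. With large degrees on both sides, the constraint is a single linear inequality outside a band of logarithmic width. Branching on variables can then take exponential size, whereas counting true literals succeeds.

The results extend to linear 0-1 inequalities at a cost polynomial in the coefficient bound $W$. We have not tried to minimize the exponent of $W$. By Prop. 7.2[b] some dependence on $W$ is needed, and we leave open whether a polynomial in $\log W$ suffices.
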